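# On Out-of-Sample Prediction Below the Spectral Threshold in High-Dimensional Error-in-Variables Regression

Claude

*Autonomous unpublished manuscript*

We study high-dimensional error-in-variables regression with a fixed design and no condition on the singular values of the latent covariates. The latent factors may therefore be too weak for principal component analysis to detect. Under subspace inclusion, we determine the minimax rate for the average of $m$ test responses, the usual synthetic control estimand. With $n$ samples, $p\ge n$ covariates of rank $r$, a bounded model parameter and $m=O(n)$, the optimal mean squared error has order $1\wedge\big(p^r/(n^rm)\big)^{1/(2r+1)}$. For $m,p\asymp n$ this is $n^{-1/(2r+1)}$, whereas principal component regression (PCR) is inconsistent for every number of components. Only singular values near the detection threshold count towards $r$, and for $m,p\asymp n$ consistency holds with no rank assumption at all. The noise has independent entries with known variances, and missing entries cost a logarithmic factor.

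*MSC2020 subject classifications:* Primary 62J05, 62C20; secondary 60B20.

*Keywords and phrases:* error-in-variables, weak factors, minimax rates, synthetic control, information percolation.

## 1. Introduction

Suppose that a response is linear in a covariate vector that is never seen exactly. For $i\ge1$, let

$$y_i=\langle x_i,\beta^*\rangle+\varepsilon_i,\qquad z_i=(x_i+w_i)\circ\pi_i. \tag{1}$$

Here $x_i\in\mathbb R^p$ is deterministic, $\varepsilon_i$ and $w_i$ are noise, and $\pi_i\in\{0,1\}^p$ marks the observed coordinates. We see $(y_i,z_i)$ at $n\le p$ training points, and only $z_i$ at $m$ test points.

Agarwal, Shah and Shen [2] showed that PCR generalizes in this model under three conditions: the training matrix $X=[x_i^T]$ has low rank, its nonzero singular values lie far above the noise, and the test covariates lie in its row space. They single out the third, *subspace inclusion*, as the key to generalization. The second, however, is what allows the row space to be found. A factor with singular value below a constant multiple of $(np)^{1/4}$ leaves no outlier in the observed spectrum [5], yet it can move every response by a constant.

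This raises two questions. (1) Can $\beta^*$ be learned in a useful sense when the row space cannot? (2) How well can one predict out of sample from subspace inclusion alone?

**1.1. Contributions.** Our target is the average test response

$$\theta=\frac1m\sum_{i=n+1}^{n+m}\langle x_i,\beta^*\rangle .$$

In synthetic control, $\theta$ is the mean counterfactual outcome of the treated unit over the post-treatment period. Let $B$ bound $\|\beta^*\|_2$, let $\kappa$ quantify subspace inclusion (Assumption 2.3), and put

$$\omega=\kappa B\,(p/n)^{1/4},\qquad \Delta_r=\big(\omega^{4r}/m\big)^{1/(2r+1)}. \tag{2}$$

A factor at the detection threshold can contribute up to $\omega$ to $\theta$, so ignoring undetectable factors costs up to $\omega^2$. Our main result covers the regime $m\omega^2\ge1$, in which this cost exceeds the parametric rate. There, the minimax risk over designs of rank $r$ has order $\kappa^2\wedge\Delta_r$ (Theorems 4.2 and 4.3). For $B=\kappa=1$ and complete data, uniformly consistent prediction is thus possible exactly when $p^r=o(n^rm)$. PCR already fails at $r=1$ and $p=2n=2m$ (Proposition 4.1).

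The upper bound holds for every matrix $X$, with an explicit remainder. In particular, it covers approximately low-rank designs, a case raised as an open direction in [2]. We also answer the first question. For complete data, $p=O(n)$ and $\operatorname{rank}(X)=o(n)$, an explicit linear estimator learns a bounded $\beta^*$ in the latent prediction norm, whatever the spectrum (Corollary 4.1).

**1.2. Key comparisons.**

*Assumptions.* We remove the spectral assumptions of [2] at two costs.

First, we predict an average rather than each response. This is necessary: Theorem 4.3 with $m=1$ shows that a single response cannot be predicted consistently when $B,\kappa\ge1$.

Second, our noise has independent entries with known variances, whereas [2] allows unknown correlations within a row. Knowledge of the noise is standard in this literature [14], and some is needed. Without it, a weak Gaussian factor can be reassigned to the noise, which is the classical non-identifiability of the model [17].

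*Algorithms.* PCR estimates the row space. We instead estimate what ridge regression would return on the clean data at several large penalties, and extrapolate to penalty zero. The ingredients have the following antecedents.

- Extrapolation as a remedy for measurement error goes back to [7].
- For clean random designs, Kong and Valiant [13] combine moment estimates with polynomial approximation, and Lu [15] obtains minimax rates for a linear functional by aggregating calibrated ridge estimators.
- Lemma 5.1 inverts a deterministic equivalent of the type in [10]. We prove it directly because we need arbitrary signal strength, unbounded $p/n$ and a general variance profile.
- Fitting a few atoms to noisy moments follows Wu and Yang [20]. Exponents that depend on the number of atoms are familiar from mixtures [11, 20].
- Our lower bound uses the information percolation method of [1, 16].

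**1.3. Weak-factor literature.** A later version [3] of [2] proves that $\ell_2$-consistent estimation of $\beta^*$ is impossible at bounded signal-to-noise ratio. It also asks for the optimal scaling of $(n,m,p)$ for consistent prediction. Corollary 4.2 gives this scaling for $\theta$, uniformly over spectra.

Zhu [21] proves that a single missing entry cannot be estimated consistently under weak factors. Dang, Patil and Rinaldo [8] find minimax rates for prediction at a noisy test point when the noise level vanishes, and show inconsistency when it does not. Ferman and Pinto [9] exhibit the error-in-variables bias of synthetic control. The guarantees in [4, 12] tolerate weak factors, using weights that are dispersed or confined to a set of small Gaussian width. We know of no earlier result giving consistency for $\theta$ over a Euclidean ball of parameters and all spectra when $p\ge n$, or the exponent in (2).

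**Table 1.** *Squared error for $\theta$ under subspace inclusion, with $m,p\asymp n$, $B,\kappa\asymp1$ and complete data.*

| Method | Key assumptions | Known variances | Error |
|---|---|---|---|
| PCR [2] | fixed rank, balanced spectra, bounded $\ell_1$-norm of $\beta^*$ | No | $1/n$, up to logarithms |
| PCR | rank one, any spectrum | – | need not vanish (Prop. 4.1) |
| This work | rank $r$, any spectrum | Yes | $n^{-1/(2r+1)}$, optimal |
| This work | any rank, any spectrum | Yes | $O(1/\log^2n)$ |

**1.4. Organization.** Section 2 gives the setup, Section 3 the estimators and Section 4 the results. Sections 5 and 6 prove the upper and lower bounds, and Section 7 concludes. Appendix A lists the concentration inequalities that we use.

**1.5. Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm. The Frobenius, entrywise maximum and sub-gaussian norms are $\|\cdot\|_F$, $\|\cdot\|_{\max}$ and $\|\cdot\|_{\psi_2}$, and $\|Y\|_{L^q}=(\mathbb E|Y|^q)^{1/q}$. The map $\operatorname{diag}$ sends a matrix to its diagonal and a vector to a diagonal matrix. Constants $C,c>0$ depend only on the constant $K$ below, and $C_r$ only on $K$ and $r$.

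## 2. Problem Setup

**2.1. Observation model.** The data follow (1). Let $X,Z\in\mathbb R^{n\times p}$ hold the latent and observed training covariates, and let $X',Z'\in\mathbb R^{m\times p}$ hold the test covariates. With $\bar x$ the average row of $X'$, we have $\theta=\langle\bar x,\beta^*\rangle$.

**2.2. Modeling assumptions.** Fix $K\ge2$ and known $B,\kappa>0$. The following assumptions hold throughout.

**Assumption 2.1** (Bounded). $\|X\|_{\max},\|X'\|_{\max}\le1$, $\|\beta^*\|\le B$ and $\|X\beta^*\|^2\le n$.

**Assumption 2.2** (Noise). All $\varepsilon_i,w_{ij},\pi_{ij}$ are independent. The $\varepsilon_i$ and $w_{ij}$ have mean zero, $\psi_2$-norm at most $K$, and known variances $\sigma_i^2$ and $\sigma_{ij}^2$. The $\pi_{ij}$ are Bernoulli with known mean $\rho\ge1/K$.

**Assumption 2.3** (Subspace inclusion). $\bar x=X^T\alpha/\sqrt n$ for some $\alpha$ with $\|\alpha\|\le\kappa$.

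**Assumption 2.4** (Dimensions). $n\le p$, $\log p\le Kn^{1/3}$ and $\kappa^2m\le Kn$.

Assumption 2.3 holds whenever

$$X'^TX'/m\preceq\kappa^2X^TX/n. \tag{3}$$

The subspace inclusion of [2] says precisely that (3) holds for some finite $\kappa$. Note also that $|\theta|\le\kappa$.

**2.3. Goals.** We estimate $\beta^*$ under the loss $\|X(\hat\beta-\beta^*)\|^2/n$, and $\theta$ under squared loss. Under (3), the first loss controls the prediction error on the latent test design. Let $\mathcal R_r$ be the minimax mean squared error for $\theta$ over all instances that satisfy the assumptions and have $\operatorname{rank}(X)\le r$.

We put $\gamma=(p/n)^{1/4}$. We set $\iota=1$ if $\rho=1$, and $\iota=\log(ep)$ otherwise.

## 3. De-noised Ridge Regression

Let $S=X/\sqrt n$, $\hat S=Z/(\rho\sqrt n)$ and $\bar z=(\rho m)^{-1}\sum_{i>n}z_i$. Let $L$ be a large constant depending only on $K$, chosen in Section 5.1. For $\mu\in[1,2]$, put $L'=L\gamma^2\mu^2$, $\lambda=LL'$ and

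$$M=\begin{pmatrix}LI_n&S\\S^T&-L'I_p\end{pmatrix},\qquad G=M^{-1}=\begin{pmatrix}L'(\lambda+SS^T)^{-1}&S(\lambda+S^TS)^{-1}\\(\lambda+S^TS)^{-1}S^T&-L(\lambda+S^TS)^{-1}\end{pmatrix}. \tag{4}$$

The lower left block of $G$ is the ridge map of the clean design. We estimate $G$ as follows.

The statistic $\hat\sigma_{ij}^2=\sigma_{ij}^2+(1-\rho)z_{ij}^2/\rho^2$ is unbiased for $\operatorname{Var}(z_{ij}/\rho)$. Let $\hat V$ be the symmetric matrix of order $n+p$ with zero diagonal blocks and upper right block $[\hat\sigma_{ij}^2/n]_{i\le n,\,j\le p}$. Let $\hat M$ be $M$ with $\hat S$ in place of $S$, and define $R(D)=(\hat M+\operatorname{diag}D)^{-1}$ for $D\in\mathbb R^{n+p}$. Let $g^\circ$ have $n$ entries $1/L$ followed by $p$ entries $-1/L'$. Iterate

$$D_0=\hat Vg^\circ,\qquad D_{k+1}=\Phi(D_k):=\operatorname{clip}\big(\hat V\operatorname{diag}R(D_k)\big),$$

where clip is the coordinatewise projection onto the cube $\{D:\|D-D_0\|_\infty\le1\}$. At $k=\lceil\log_2n\rceil$, set $\hat G=\hat G_\mu=R(D_k)$. If an inverse fails to exist, or if the result has norm above one, set $\hat G=0$.

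For an integer $J\ge1$, we use the grid $\mu_\ell=1+\ell/J$, $1\le\ell\le J$. We also write $f=(y/\sqrt n,0)$ and $h=(0,\bar z)$, both in $\mathbb R^{n+p}$.

**3.1. Parameter estimation.** Let $\hat\beta_\mu$ consist of the last $p$ coordinates of $\hat G_\mu f$. Define

$$\hat\beta=\sum_{\ell=1}^Jc_\ell\hat\beta_{\mu_\ell},\qquad c_\ell=\frac{\mu_\ell^{-1}}{\sum_j\mu_j^{-1}}\prod_{j\ne\ell}\frac{\mu_j+\mu_\ell}{\mu_j-\mu_\ell}. \tag{5}$$

**3.2. Out-of-sample prediction.** Fix $r\ge0$ and suppose $m\omega^2\ge1$. Put $J=4r+1$ and $\delta=(m\omega^2)^{-1/(4r+2)}\le1$, so that $\Delta_r=\omega^2\delta^2$.

Write the singular value decomposition as $S=L\gamma\sum_it_iu_iv_i^T$. Set $a_i=\langle\alpha,u_i\rangle/\kappa$ and $b_i=\langle\beta^*,v_i\rangle/B$. Then $\|a\|,\|b\|\le1$ and

$$\theta=L\omega\sum_ia_ib_it_i. \tag{6}$$

*Ridge curves.* Consider the functions

$$F_1(\mu)=\sum_i\frac{a_i^2t_i^2}{\mu^2+t_i^2},\qquad F_2(\mu)=\sum_i\frac{b_i^2t_i^2}{\mu^2+t_i^2},\qquad F_3(\mu)=\sum_i\frac{a_ib_it_i^3}{\mu^2+t_i^2}.$$

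With $\hat\tau_j=m^{-2}\sum_{i>n}\hat\sigma_{ij}^2$, we estimate them by

$$\hat F_1=\frac{\sum_j\hat\tau_j\hat G_{n+j,n+j}-h^T\hat Gh}{L\kappa^2},\qquad\hat F_2=\frac{f^T\hat Gf-\frac1n\sum_{i\le n}\sigma_i^2\hat G_{ii}}{L'B^2},\qquad\hat F_3=\frac{h^T\hat Gf}{L\omega}.$$

*Moments.* A *system* is a finite list of triples $(t_i,a_i,b_i)$ with $t_i\ge0$ and $\|a\|,\|b\|\le1$. An *$r$-system* has at most $r$ triples. The moments of a system are

$$\mathsf A_k=\sum_ia_i^2t_i^{2k},\qquad\mathsf B_k=\sum_ib_i^2t_i^{2k},\qquad\mathsf C_k=\sum_ia_ib_it_i^{2k+1}.$$

The *degree* of a moment is its exponent of $t_i$. Let $\Pi(t)=\prod_{\ell\le J}(1+t^2/\mu_\ell^2)$, and define coefficients by the partial fractions

$$\frac{t^{2k-2}}{\Pi(t)}=\sum_\ell\frac{c_{k\ell}}{\mu_\ell^2+t^2}\quad(1\le k\le2r),\qquad\frac{1-1/\Pi(t)}{t^2}=\sum_\ell\frac{c_{0\ell}}{\mu_\ell^2+t^2}. \tag{7}$$

For $k\ge1$, let $\hat{\mathsf A}_k=\sum_\ell c_{k\ell}\hat F_1(\mu_\ell)$. Define $\hat{\mathsf B}_k$ and $\hat{\mathsf C}_k$ likewise from $\hat F_2$ and $\hat F_3$.

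*Fit.* Let $q$ be the largest integer in $[1,2r]$ with $\sqrt n/(\kappa^2m)\le\delta^{2q}$, or $q=0$ if there is none. The *selected moments* are

$$\mathsf A_1,\dots,\mathsf A_q,\qquad\mathsf B_1,\dots,\mathsf B_{2r-q},\qquad\mathsf C_1,\dots,\mathsf C_r.$$

The *distance* between two lists of selected moments is the maximum of $|\text{difference}|^{1/\text{degree}}$. It satisfies the triangle inequality. Choose, measurably, an $r$-system $\hat P$ whose distance to the estimated moments is within $\delta$ of the infimum. The estimator is

$$\hat\theta_r=L\omega\Big(\mathsf C_0(\hat P)+\sum_\ell c_{0\ell}\hat F_3(\mu_\ell)\Big),$$

truncated to $[-\kappa,\kappa]$. For $r=0$, the term $\mathsf C_0(\hat P)$ is zero. The computation consists of $O(J\log n)$ matrix inversions and one optimization in $3r$ variables.

**3.3. Properties of $G$.**

**Property 3.1.** We have $\|G\|\le1/L$, $\|G\|_F^2\le3n/L^2$ and $\|\operatorname{diag}G-g^\circ\|_1\le4n/L$. Moreover, $\|G(0,S^Tw)\|\le2\|w\|$ for all $w\in\mathbb R^n$.

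*Proof.* Negating the second block row of $M$ gives a matrix whose symmetric part is at least $LI$. This proves the first bound. On $\{0\}\times\ker S$, which has codimension at most $2n$, both $G$ and $\operatorname{diag}g^\circ$ act as $-1/L'$. Since $p/L'^2\le n/L^2$, the second bound follows. The third follows because $G-\operatorname{diag}g^\circ$ has rank at most $2n$ and norm at most $2/L$. Finally, $(0,S^Tw)=(M-LI)(w,0)$. ∎

## 4. Main Results

**4.1. Parameter estimation.** Although $\hat\beta$ need not be close to $\beta^*$ in $\ell_2$, it acts on the latent covariates almost as $\beta^*$ does.

**Theorem 4.1.** *For every $X$ and every $J\ge1$, the estimator (5) satisfies*

$$\frac1n\mathbb E\|X(\hat\beta-\beta^*)\|^2\le C\Big(\frac{\gamma^2B^2}{J^2}+500^J\iota^2\,\frac{\operatorname{rank}(X)}n\Big),$$

$$\mathbb E\big(\langle\bar z,\hat\beta\rangle-\theta\big)^2\le C\Big(\frac{\omega^2}{J^2}+\frac{500^J\iota^2}m\Big).$$

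**Corollary 4.1.** *Let $\rho=1$, $p=O(n)$ and $B,\kappa=O(1)$. If $\operatorname{rank}(X)\le r=o(n)$, the first error is $O(1/\log^2(n/r))$ for a suitable $J$. For $X$ of any rank, the second error is $O(1/\log^2m)$ for a suitable $J$.*

*Proof.* Take $J=\lceil\log(n/r)/13\rceil$ and $J=\lceil(\log m)/13\rceil$, respectively. ∎

**4.2. Out-of-sample prediction error.** Let $s_1\ge s_2\ge\cdots$ be the nonzero singular values of $X$. Let $\chi_r$ be the $(r+1)$-th largest of the numbers

$$\frac{s_i}{(np)^{1/4}}\wedge\frac{(np)^{1/4}}{s_i},$$

with $\chi_r=0$ if $\operatorname{rank}(X)\le r$. Thus $\chi_r$ is small when all but $r$ singular values are far from the detection threshold, on either side.

**Theorem 4.2.** *Let $m\omega^2\ge1$. For every $X$ and every $r\ge0$,*

$$\mathbb E(\hat\theta_r-\theta)^2\le C_r\Big[\kappa^2\wedge\big(\iota^2\Delta_r+\omega^2\chi_r^2\big)\Big].$$

The remainder $\omega^2\chi_r^2$ is at most $\kappa^2B^2s_{r+1}^2/n$. An approximately low-rank design therefore pays only for the operator norm of its tail. If $X$ has rank $k$ and the balanced spectrum $s_i\asymp\sqrt{np/k}$ of [2], the choice $r=0$ gives the parametric bound $O(\iota^2/m+\kappa^2B^2k/n)$.

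**Theorem 4.3.** *Let $m\omega^2\ge1$ and $1\le r\le n$. Then*

$$\mathcal R_r\ge\frac{\kappa^2\wedge\Delta_r}{32Kr^3}.$$

*The bound holds already for standard Gaussian noise, $\beta^*\in\operatorname{rowspan}(X)$ and test designs satisfying (3).*

**Corollary 4.2.** *Fix $r\ge1$, and let $n\ge r$, $\rho=1$ and $m\omega^2\ge1$. Then $\mathcal R_r\asymp\kappa^2\wedge\Delta_r$. In particular, for $B=\kappa=1$,*

$$\mathcal R_r\asymp1\wedge\Big(\frac{p^r}{n^rm}\Big)^{1/(2r+1)}.$$

*Proof.* Combine Theorems 4.2 and 4.3, using $\chi_r=0$. ∎

When $m\asymp n$ and $B=\kappa=1$, consistency is thus possible exactly when $p=o(n^{1+1/r})$. If also $p\asymp n$, Theorem 4.3 with $r=\lceil\log n\rceil$ gives a lower bound of order $1/\log^3n$ for unrestricted rank. This is within one logarithm of Corollary 4.1.

*Choosing $r$.* Suppose that only an upper bound $\bar r$ on the rank $r$ is known. Given $T\ge1$, let $\hat r$ be the least $k$ such that $|\hat\theta_k-\hat\theta_j|\le2T\iota\sqrt{\Delta_j}$ for all $k<j\le\bar r$. By Theorem 4.2, with probability at least $1-C_{\bar r}/T^2$ we have $|\hat\theta_j-\theta|\le T\iota\sqrt{\Delta_j}$ for all $r\le j\le\bar r$. Since $\Delta_j$ is nondecreasing, on this event $\hat r\le r$ and $|\hat\theta_{\hat r}-\theta|\le3T\iota\sqrt{\Delta_r}$.

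Our last result shows why new estimators are needed.

**Proposition 4.1.** *Let $m=n$, $p=2n$ and $B=\kappa=\rho=1$, with standard Gaussian noise. Consider the instances with $\operatorname{rank}(X)=1$ and $\|X\|\le\sqrt n$. Let $\tilde\beta$ be a function of $(y,Z)$, and let $\tilde x$ be a function of $Z'$. Suppose that for some constant $\Gamma\ge1$, $\mathbb P(\|\tilde\beta\|\vee\|\tilde x\|>\Gamma)\to0$ uniformly over these instances. Then*

$$\liminf_{n\to\infty}\ \sup\ \mathbb E\big(\langle\tilde x,\tilde\beta\rangle-\theta\big)^2\ge\frac1{16\Gamma^4}.$$

The average of the untruncated PCR predictions has this form, for any numbers of training and test components. Indeed, projecting out the row space of $X$ leaves an $n\times(2n-1)$ Gaussian matrix. Hence the least singular value of $Z$ is at least $(\sqrt2-1-o_P(1))\sqrt n$. Also, $\|y\|\le(2+o_P(1))\sqrt n$ and $\|\tilde x\|\le\|\bar z\|\le1+\sqrt2+o_P(1)$, so $\Gamma=5$ works. The proposition also covers ridge regression with a nonnegative penalty, and simplex weights.

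## 5. Proofs of Theorems 4.1 and 4.2

**Key lemmas.** The following three lemmas are proved in Sections 5.1–5.3.

**Lemma 5.1.** *For all $\mu\in[1,2]$ and deterministic $u,v\in\mathbb R^{n+p}$,*

$$\|u^T(\hat G-G)v\|_{L^2}\le C\iota\,n^{-1/2}\,\|Gu\|\,\|Gv\|.$$

**Lemma 5.2.** *For all $\mu\in[1,2]$, we have $\|\hat F_j(\mu)-F_j(\mu)\|_{L^2}\le C\iota\epsilon_j$, where*

$$\epsilon_1=\frac{\sqrt n}{\kappa^2m},\qquad\epsilon_2=\frac1{\gamma^2B^2\sqrt n},\qquad\epsilon_3=\frac1{\omega\sqrt m}.$$

**Lemma 5.3.** *Let $r\ge1$ and $0\le q\le2r$. If the selected moments of two $r$-systems are at distance at most $d$, where $d>0$, then their values of $\mathsf C_0$ differ by at most $Cr^{3/2}d$.*

**Completing the proof of Theorem 4.1.** We use a classical Chebyshev–Markov rational function. With $\mathrm i=\sqrt{-1}$, put

$$\mathfrak b(t)=\prod_\ell\frac{\mu_\ell+\mathrm it}{\mu_\ell-\mathrm it},\qquad\Theta(t)=\frac{\mathfrak b(t)-\mathfrak b(-t)}{4\mathrm it\sum_\ell\mu_\ell^{-1}}.$$

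The function $\Theta$ is even, vanishes at infinity, and has only the simple poles $\pm\mathrm i\mu_\ell$. Computing residues gives $\Theta(t)=\sum_\ell c_\ell\mu_\ell^2/(\mu_\ell^2+t^2)$. Since $\Theta(0)=1$, we have $\sum_\ell c_\ell=1$. Since $|\mathfrak b|=1$ on the real line, $|t\Theta(t)|\le1/J$ there. Finally,

$$\sum_\ell|c_\ell|\le\sum_\ell\frac{(4J)^{J-1}}{(\ell-1)!\,(J-\ell)!}=\frac{(8J)^{J-1}}{(J-1)!}\le22^J. \tag{8}$$

Let $f_0=(S\beta^*,0)$, and let $\beta_\mu$ consist of the last $p$ coordinates of $Gf_0$. By (4),

$$S\Big(\beta^*-\sum_\ell c_\ell\beta_{\mu_\ell}\Big)=L\gamma B\sum_ib_it_i\Theta(t_i)u_i,$$

which has norm at most $L\gamma B/J$. With $h_i=(0,S^Tu_i)$, we also have

$$\langle u_i,S(\hat\beta_\mu-\beta_\mu)\rangle=h_i^T(\hat G-G)f+h_i^TG(f-f_0).$$

Here $\|Gh_i\|\le2$, $\mathbb E\|f\|^2\le C$, and $f$ is independent of $\hat G$. By Lemma 5.1, the right side has $L^2$-norm at most $C\iota/\sqrt n$. Summing squares over the $\operatorname{rank}(X)$ indices $i$ and using (8) proves the first bound.

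For the second bound, note that $\langle\bar z,\hat\beta\rangle=L\omega\sum_\ell c_\ell\hat F_3(\mu_\ell)$ and $\sum_\ell c_\ell F_3(\mu_\ell)=\sum_ia_ib_it_i(1-\Theta(t_i))$. Now apply (6), (8) and Lemma 5.2. ∎

**Completing the proof of Theorem 4.2.** Let $\tilde P$ be the system with triples $\big(t_i,\ a_i/\sqrt{\Pi(t_i)},\ b_i/\sqrt{\Pi(t_i)}\big)$. By (7), replacing $\hat F_j$ by $F_j$ in the estimated moments gives exactly the moments of $\tilde P$. By (6) and (7),

$$\frac\theta{L\omega}=\mathsf C_0(\tilde P)+\sum_\ell c_{0\ell}F_3(\mu_\ell). \tag{9}$$

*Bounding the moment errors.* We have $\epsilon_3=\delta^{2r+1}$ and $\epsilon_1\epsilon_2=\epsilon_3^2$. If $q\ge1$, then $\epsilon_1\le\delta^{2q}$. If $q<2r$, then $\epsilon_1>\delta^{2q+2}$, and hence $\epsilon_2\le\delta^{2(2r-q)}$.

By Lemma 5.2, there is therefore a random $Y\ge1$ with $\|Y\|_{L^2}\le C_r\iota$ that has two properties. Each selected moment of degree $k$ is estimated within $Y\delta^k$, and the last sum in (9) is estimated within $Y\delta$.

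*Bounding the remaining singular values.* Let $P^*$ keep the $r$ triples of $\tilde P$ that rank highest in the definition of $\chi_r$. Every other triple has $t_i\wedge t_i^{-1}\le L\chi_r$. For $1\le k\le J$,

$$t^k/\Pi(t)\le4^J(t\wedge t^{-1})^k.$$

Thus the moments of $P^*$ and $\tilde P$ of any degree $k\le J$ differ by at most $4^J(L\chi_r)^k$. This covers $\mathsf C_0$ and all selected moments.

*Combining.* For $r=0$, the claim now follows from (9). For $r\ge1$, the $r$-system $P^*$ is within distance $Y\delta+C_r\chi_r$ of the estimated moments. Hence $\hat P$ and $P^*$ are within distance $3Y\delta+C_r\chi_r$. Lemma 5.3 and (9) give

$$|\hat\theta_r-\theta|\le C_r\omega(Y\delta+\chi_r).$$

Truncation does not increase the error, and it bounds the error by $2\kappa$. ∎

### 5.1. Proof of Lemma 5.1

We may assume $u,v\ne0$. Since $\|M\|\le C\sqrt p$, we always have

$$|u^T(\hat G-G)v|\le2\|u\|\|v\|\le Cp\,\|Gu\|\|Gv\|. \tag{10}$$

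By Assumption 2.4, we may therefore take $n$ larger than any given constant. Whenever we require $L$ to exceed a constant below, that constant does not depend on $L$.

Let $E=\hat S-S$, $H=\hat M-M$, $V=\mathbb E\hat V$ and $\Sigma=\mathbb E[EE^T]$. The entries of $E$ are independent and centered, with $\psi_2$-norm at most $C/\sqrt n$. Also, $V_{ij}=\mathbb EH_{ij}^2\le C/n$.

An *edge* is a pair $e=\{i,j\}$ with one index at most $n$ and the other above $n$. With $\mathbf e_i$ the coordinate vectors, put $H_e=H_{ij}$ and $Q_e=\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T$, so that $H=\sum_eH_eQ_e$. Let $E^e$ be $E$ with the entry at $e$ set to zero.

Finally, put $d_i=\|G\mathbf e_i\|\le1$ and $\mathcal F=\{u,v,\mathbf e_1,\dots,\mathbf e_{n+p}\}$. Property 3.1 gives $\sum_id_i^2\le3n/L^2$.

*Step 1: a good event.* Let $P$ be the projection onto the row space of $S$, and let $P^\perp=I-P$. Superscripts $(1)$ and $(2)$ denote the two blocks of a vector. Call $E$ *good* if

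$$\|EE^T-\Sigma\|\le C\gamma^2,\qquad\|EP\|\le C,\qquad\|EP^\perp w^{(2)}\|\le C\|P^\perp w^{(2)}\|\quad\text{for all }w\in\mathcal F.$$

Let $\Omega$ be the event that $E$ and all $E^e$ are good and that $\max_e|H_e|\le1$.

Apply Lemma A.1 with $t=n$ to $\sqrt nE^T$, and to the restrictions of $\sqrt nE$ to fixed subspaces of dimension at most $n$. Zeroing an entry changes $\Sigma$ by at most $C/n$. A union bound then gives $\mathbb P(\Omega^c)\le Cp^3e^{-cn}$.

All random quantities in Steps 3–5 have moments bounded by powers of $p$. Using identities that hold only on $\Omega$ therefore changes their expectations by $O(p^Ce^{-cn})$. We omit these negligible terms.

*Step 2: a deterministic bound.* We claim that if $E$ is good and $\|D-Vg^\circ\|_\infty\le2$, then $R(D)$ exists and

$$\|R(D)\|\le1,\qquad\|R(D)w\|\le5\|Gw\|\quad\text{for all }w\in\mathcal F. \tag{11}$$

Let

$$T=\begin{pmatrix}I&0\\P^\perp E^T/L'&I\end{pmatrix}.$$

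Since $\|E\|^2\le\|\Sigma\|+C\gamma^2\le C\gamma^4$, we have $\|T\|\le2$ for large $L$. Using $SP^\perp=0$, direct multiplication gives $T^T(\hat M+\operatorname{diag}D)T=M+\Xi$, where

$$\Xi=\begin{pmatrix}EP^\perp E^T/L'+\operatorname{diag}D^{(1)}&EP\\PE^T&0\end{pmatrix}+T^T\operatorname{diag}(0,D^{(2)})\,T.$$

The matrix $\Sigma$ is diagonal, and $(Vg^\circ)^{(1)}=-\operatorname{diag}\Sigma/L'$. The upper left block of the first summand is therefore within $2$ in norm of $(EE^T-\Sigma-EPE^T)/L'$. Also, $\|D^{(2)}\|_\infty\le C$. Hence $\|\Xi\|\le C$, and $\|G\Xi\|\le1/2$ for large $L$. It follows that

$$R(D)=T(I+G\Xi)^{-1}GT^T,\qquad\|R(D)\|\le8/L,\qquad\|R(D)w\|\le4\|GT^Tw\|.$$

Now $T^Tw=w+(EP^\perp w^{(2)}/L',\,0)$, and $P^\perp w^{(2)}/L'=-P^\perp(Gw)^{(2)}$. For $w\in\mathcal F$, this gives $\|GT^Tw\|\le(1+C/L)\|Gw\|$, which proves (11).

*Step 3: removing one entry.* Let $D^*=V\operatorname{diag}G$. By Property 3.1, $\|D^*-Vg^\circ\|_\infty\le C/L\le1/2$.

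Put $R=R(D^*)$ if $E$ is good, and $R=G$ otherwise. Let $R^e$ be the same function of $E^e$, so that $R^e$ is independent of $H_e$. Both matrices are symmetric and always obey (11). In particular, their $(i,j)$ entries are at most $5(d_i\wedge d_j)$ in absolute value. On $\Omega$,

$$R^e-R=H_eR^eQ_eR=H_eRQ_eR^e. \tag{12}$$

Let $\eta$ be the maximum over $w,w'\in\mathcal F$ of $\|w^T(R-G)w'\|_{L^2}/(\|Gw\|\|Gw'\|)$. It is finite. We will show that $\eta\le C/\sqrt n$.

Rescale a maximizing pair so that $\|Gw\|=\|Gw'\|=1$. Put $\phi=Gw$, $\zeta=Rw$ and $\psi=Rw'$, so that $\|\zeta\|,\|\psi\|\le5$. Define $\zeta^e$ and $\psi^e$ in the same way from $R^e$. For either ordering of $e=\{i,j\}$, (12) gives on $\Omega$

$$|\psi_j^e|\le2|\psi_j|+5|H_e|\,d_j|\psi_i|. \tag{13}$$

The same holds with $\psi$ and $\psi^e$ exchanged, and likewise for $\zeta$. Define

$$U_e(\zeta,\psi)=|\zeta_i\psi_j|+|\zeta_j\psi_i|+n^{-1/2}\big(d_j|\zeta_i\psi_i|+d_i|\zeta_j\psi_j|\big),$$

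$$Y_e(\psi)=\big(d_i|\phi_j|+d_j|\phi_i|\big)\big(d_i|\psi_j|+d_j|\psi_i|\big).$$

Since $\sum_id_i^2\le3n$, the Cauchy–Schwarz inequality gives

$$\sum_eU_e(\zeta,\psi)^2\le C,\qquad\sum_eY_e(\psi)\le Cn. \tag{14}$$

Let $\bar H_e=1+\sqrt n|H_e|$. By (13), adding or removing the superscript $e$ on one argument of $U_e$ or $Y_e$ increases it by a factor of at most $7\bar H_e$.

Let $O$ be either $U_e(\zeta,\psi)^2$ or $Y_e(\psi)$, and let $O^e$ be its version with all superscripts. The variable $\bar H_e$ has bounded moments and is independent of $O^e$. Therefore

$$\mathbb E[\bar H_e^4O]\le C\,\mathbb E[\bar H_e^8]\,\mathbb E[O^e]\le C\,\mathbb E\big[\mathbf 1\{\bar H_e\le C\}\,O^e\big]\le C\,\mathbb E[O]. \tag{15}$$

*Step 4: the variance.* By (12),

$$|w^T(R-R^e)w'|\le|H_e|\,U_e(\zeta,\psi^e)\le Cn^{-1/2}\bar H_e^2\,U_e(\zeta,\psi).$$

Lemma A.2, (15) and (14) give $\operatorname{Var}(w^TRw')\le C/n$.

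*Step 5: the mean.* On $\Omega$, we have $w^T(R-G)w'=-\phi^T(H+\operatorname{diag}D^*)\psi$. Writing $Q=Q_e$, we obtain from (12)

$$H_e\phi^TQ\psi=H_e\phi^TQ\psi^e-H_e^2\phi^TQR^eQ\psi^e+H_e^3\phi^TQR^eQR^eQ\psi,$$

$$\phi^TQR^eQ\psi^e=\phi^TQRQ\psi+H_e\phi^TQR^eQ(R+R^e)Q\psi.$$

For $R'\in\{R,R^e\}$, the $(k,l)$ entry of $R^eQR'$ is at most $50d_kd_l$ in absolute value. Hence $|\phi^TQR^eQR'Q\psi|\le50Y_e(\psi)$. Take expectations in the first identity using independence, and then substitute the second. By (15),

$$\mathbb E[H_e\phi^TQ\psi]=-\mathbb E[H_e^2]\,\mathbb E[\phi^TQRQ\psi]+O\big(n^{-3/2}\,\mathbb EY_e(\psi)\big).$$

Summing over edges, and using (14) and the definition of $D^*$, we get

$$\mathbb E[w^T(R-G)w']=\mathbb E\sum_{i,j}V_{ij}\phi_i\big[(R_{jj}-G_{jj})\psi_i+R_{ij}\psi_j\big]+O(n^{-1/2}).$$

The first part of the sum contributes at most

$$\frac Cn\sum_j\mathbb E|R_{jj}-G_{jj}|\le\frac{C\eta}n\sum_jd_j^2\le\frac{C\eta}{L^2}\le\frac\eta2.$$

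The second part contributes at most $(C/n)\,\mathbb E\|R\|_F\le C/\sqrt n$. With Step 4, this gives $\eta\le\eta/2+C/\sqrt n$. Hence $\eta\le C/\sqrt n$.

*Step 6: the iteration.* The vectors $g^\circ$, $\operatorname{diag}G$ and $(d_j^2)_j$ have entries bounded by one and squared norm at most $3n$. The $\hat\sigma_{ij}^2$ are independent and sub-exponential. By Lemma A.3, with probability at least $1-Cp^{-10}$,

$$\|\hat V\|_{\max}\le C\iota/n,\qquad\|(\hat V-V)g\|_\infty\le C\iota/\sqrt n$$

for each of these three vectors $g$. If $\rho=1$, this holds surely because $\hat V=V$. We work on the intersection of this event with $\Omega$. By (10), the complement contributes at most $Cn^{-1/2}\|Gu\|\|Gv\|$ in $L^2$.

For large $n$, we have $\|D_0-Vg^\circ\|_\infty\le1/2$. The clipping cube therefore contains $D^*$, and (11) holds throughout it. For $D,D'$ in the cube and $w,w'\in\mathcal F$, the resolvent identity gives

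$$|w^T(R(D)-R(D'))w'|\le25\,\|Gw\|\|Gw'\|\,\|D-D'\|_\infty. \tag{16}$$

Thus $\Phi$ is Lipschitz on the cube in the maximum norm, with constant at most

$$25\max_i\sum_j\hat V_{ij}d_j^2\le C/L^2+C\iota/\sqrt n\le1/2.$$

Consequently, $\|D_k-D^*\|_\infty\le2^{-k}+2\|\Phi(D^*)-D^*\|_\infty$. Moreover,

$$\|\Phi(D^*)-D^*\|_\infty\le\|(\hat V-V)\operatorname{diag}G\|_\infty+\frac{C\iota}n\sum_j|R_{jj}-G_{jj}|.$$

On our event, the right side has $L^2$-norm at most $C\iota/\sqrt n$, by the bound on $\eta$. Applying (16) to $D_k$ and $D^*$, and using the bound on $\eta$ once more, proves the lemma. ∎

### 5.2. Proof of Lemma 5.2

Write $f=f_0+f_1$ and $h=h_0+h_1$, where $f_0=(S\beta^*,0)$ and $h_0=(0,S^T\alpha)$. By (4),

$$h_0^TGh_0=-L\kappa^2F_1,\qquad f_0^TGf_0=L'B^2F_2,\qquad h_0^TGf_0=L\omega F_3.$$

It suffices to show that the numerators of $\hat F_1,\hat F_2,\hat F_3$ have $L^2$-errors at most $C\iota$ times

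$$\sqrt n/m,\qquad1/\sqrt n,\qquad1/\sqrt m. \tag{17}$$

The vectors $f_1$ and $h_1$ have independent centered coordinates, with $\psi_2$-norms at most $C/\sqrt n$ and $C/\sqrt m$. The $\hat\tau_j$ are independent, are unbiased for the variances of the last $p$ coordinates of $h_1$, and satisfy $\|\hat\tau_j\|_{L^2}\le C/m$. The three objects $f_1$, $(h_1,\hat\tau)$ and $\hat G$ are independent.

By Property 3.1 and Assumption 2.4, $\|Gf_0\|\le1$ and $\|Gh_0\|\le2\kappa\le C\sqrt{n/m}$. By Lemma A.4, the $L^4$-norms of $\|Gf\|$ and $\|Gh\|$ are then at most $C$ and $C\sqrt{n/m}$.

*Replacing $\hat G$ by $G$.* Condition on $(f,h,\hat\tau)$, and apply Lemma 5.1 to each bilinear form and each diagonal entry. Since $\sum_jd_j^2\le3n$, the three errors are at most $C\iota n^{-1/2}$ times $n/m$, $1$ and $\sqrt{n/m}$. This matches (17).

*Removing $f_1$ and $h_1$.* With $G$ in place of $\hat G$, the numerators are unbiased. Expanding them and using Lemma A.4, their standard deviations are at most $C$ times

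$$\frac{\|Gh_0\|}{\sqrt m}+\frac{\|G\|_F}m,\qquad\frac{\|Gf_0\|}{\sqrt n}+\frac{\|G\|_F}n,\qquad\frac{\|Gf_0\|}{\sqrt m}+\frac{\|Gh_0\|}{\sqrt n}+\frac{\|G\|_F}{\sqrt{nm}}.$$

These also match (17). ∎

### 5.3. Proof of Lemma 5.3

Dividing all $t_i$ by $d$, we may assume $d=1$. Exchanging $a$ and $b$ if necessary, we may assume $j:=r-q\ge0$.

Pool the two systems, giving the triples of the first the sign $\varsigma_i=1$ and those of the second the sign $\varsigma_i=-1$. Delete all triples with $t_i<1$. This changes each difference of moments, including that of $\mathsf C_0$, by at most $2$. There remain $N\le2r$ triples, with $\|a\|,\|b\|\le\sqrt2$.

For $w,w'\in\mathbb R^N$, put $[w,w']=\sum_i\varsigma_iw_iw_i'$. Products and powers of vectors are taken coordinatewise. For integers $k$, we have

$$\begin{aligned}|[a,t^{2k}a]|&\le3&&(k\le q),\\ |[b,t^{2k}b]|&\le3&&(k\le r+j),\\ |[a,t^{2k+1}b]|&\le3&&(k\le r,\ k\ne0).\end{aligned} \tag{18}$$

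For $k\ge1$ this follows from the hypothesis, and for the other $k$ from $t_i\ge1$. Our task is to bound $[a,tb]$.

*Step 1: an approximate linear relation.* Consider vectors of the form

$$w=\sum_{k=0}^rc_kt^{2k+1}b+\sum_{k=1}^qc_k't^{2k}a,$$

which have $2r+1-j$ free coefficients. We claim that some choice, with largest coefficient of modulus one, satisfies $\|w\|\le3(2r+1)\sqrt r$.

If $j=0$, there are more coefficients than coordinates, so we can take $w=0$. Let $j\ge1$, and let $T$ be the $N\times j$ matrix with columns $t^{2l+1}b$, $0\le l<j$. If $\|Tx\|\le1$ for some unit vector $x$, take $w=Tx/\|x\|_\infty$.

Otherwise, $T$ has rank $j$ and all its singular values exceed one. The requirement $\varsigma w\in\operatorname{range}(T)$ imposes $N-j\le2r-j$ linear conditions on the coefficients. It therefore has a nonzero solution, which we normalize. The $l$-th coordinate of $T^T(\varsigma w)$ is

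$$\sum_{k=0}^rc_k\,[b,t^{2(k+l+1)}b]+\sum_{k=1}^qc_k'\,[a,t^{2(k+l)+1}b].$$

In the first sum $k+l+1\le r+j$, and in the second $1\le k+l\le r-1$. By (18), this coordinate is at most $3(2r+1)$ in absolute value. Since $\varsigma w\in\operatorname{range}(T)$, we have $\|w\|\le\|T^T(\varsigma w)\|$, and the claim follows.

*Step 2: isolating $[a,tb]$.* If $|c_l|=1$ for some $l$, consider

$$[t^{-2l}a,w]=\sum_{k=0}^rc_k\,[a,t^{2(k-l)+1}b]+\sum_{k=1}^qc_k'\,[a,t^{2(k-l)}a].$$

If instead $|c_l'|=1$ for some $l\ge1$, consider

$$[t^{1-2l}b,w]=\sum_{k=0}^rc_k\,[b,t^{2(k-l+1)}b]+\sum_{k=1}^qc_k'\,[a,t^{2(k-l)+1}b].$$

In both cases, the left side is at most $\sqrt2\|w\|$ in absolute value. One term on the right is $\pm[a,tb]$, and all the others are covered by (18). Hence $|[a,tb]|\le6r+\sqrt2\|w\|\le Cr^{3/2}$. ∎

## 6. Proofs of Theorem 4.3 and Proposition 4.1

We arrange the factors in a chain, with the training responses at one end and the test covariates at the other. Information about the sign of $\theta$ must then cross at least $2r+1$ noisy links.

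**Key lemma.** The following is a case of the information percolation bound of [1, 16]. We include a proof in Section 6.1.

**Lemma 6.1.** *Let the vertices of a finite graph carry independent uniform signs $\xi_i$. For each edge $e=\{i,j\}$, observe $\sqrt{\nu_e}\,\xi_i\xi_j$ plus independent standard Gaussian noise. Then, for distinct vertices $o$ and $o'$,*

$$\mathbb E\Big[\mathbb E[\xi_o\xi_{o'}\mid\text{observations}]^2\Big]\le\sum_{\text{paths}}\ \prod_{e\in\text{path}}2\nu_e,$$

*where the sum is over self-avoiding paths from $o$ to $o'$.*

**Completing the proof of Theorem 4.3.** We take standard Gaussian noise and reveal the masked entries, which can only help the estimator.

*The prior.* Let $n_0=\lfloor n/r\rfloor\ge n/(2r)$ and $p_0=\lfloor p/r\rfloor\ge p/(2r)$. Choose disjoint sets of rows $\mathcal I_1,\dots,\mathcal I_r$ of size $n_0$, and disjoint sets of columns $\mathcal J_1,\dots,\mathcal J_r$ of size $p_0$. Give independent uniform signs to these rows and columns, and to two further vertices $o$ and $o'$.

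Let $u_k\in\mathbb R^n$ have entries $\xi_i/\sqrt{n_0}$ on $\mathcal I_k$ and zeros elsewhere. Let $v_k\in\mathbb R^p$ have entries $\xi_j/\sqrt{p_0}$ on $\mathcal J_k$ and zeros elsewhere. With $\delta$ as in Section 3.2, put

$$s=\frac{\gamma\,\big(\delta\wedge(\kappa/\omega)\big)}{4\sqrt{Kr}},\qquad S=s\Big(\sum_{k=1}^ru_kv_k^T+\sum_{k=1}^{r-1}u_{k+1}v_k^T\Big),$$

$$\beta^*=\frac{\xi_oB}{\sqrt r}\sum_{k=1}^r(-1)^{k-1}v_k,\qquad\alpha=\frac{\xi_{o'}\kappa}{\sqrt r}\sum_{k=1}^r(-1)^{r-k}u_k.$$

Let $X=\sqrt nS$, and let every test covariate equal $S^T\alpha$. The alternating sums telescope, giving

$$S\beta^*=\frac{\xi_osB}{\sqrt r}u_1,\qquad\bar x=\frac{\xi_{o'}s\kappa}{\sqrt r}v_r,\qquad\theta=(-1)^{r-1}\xi_o\xi_{o'}\frac{s\kappa B}r.$$

In particular, $\theta^2=(\kappa^2\wedge\Delta_r)/(16Kr^3)$ is not random.

*Checking the assumptions.* The matrix $X$ has rank $r$, and $\beta^*$ lies in its row space. We have $\|\beta^*\|=B$, $\|\alpha\|=\kappa$ and $\|S\beta^*\|\le sB\le1$. Condition (3) holds because $\alpha\alpha^T\preceq\kappa^2I$. Since $\gamma/\sqrt p\le n^{-1/2}$, $r\le n$ and $\kappa^2\le Kn$,

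$$\|X\|_{\max}\le2rs/\sqrt p\le1,\qquad\|X'\|_{\max}\le\sqrt2\,s\kappa/\sqrt p\le1.$$

*Counting paths.* The column means of $Z'$ are sufficient for the test data. The experiment is therefore that of Lemma 6.1 on the layers

$$o,\ \mathcal I_1,\ \mathcal J_1,\ \mathcal I_2,\ \dots,\ \mathcal I_r,\ \mathcal J_r,\ o',$$

with consecutive layers completely joined. The edges at $o$, the interior edges and the edges at $o'$ have respective strengths

$$\nu_o=\frac{s^2B^2n}{rn_0},\qquad\nu=\frac{s^2n}{n_0p_0},\qquad\nu_{o'}=\frac{s^2\kappa^2m}{rp_0}.$$

These satisfy $\nu_o\nu_{o'}/\nu=m\theta^2\le m\omega^2\delta^2/16$ and $16n_0p_0\nu^2\le64r^2(s/\gamma)^4\le\delta^4/4$.

A self-avoiding path from $o$ to $o'$ visits $k$ rows and $k$ columns, for some $k\ge r$. There are at most $(4n_0p_0)^k$ such paths. Hence the sum in Lemma 6.1 is at most

$$\sum_{k\ge r}(4n_0p_0)^k\,2^{2k+1}\nu_o\nu_{o'}\nu^{2k-1}\le2m\theta^2\sum_{k\ge r}\Big(\frac{\delta^4}4\Big)^k\le\frac{m\omega^2\delta^{4r+2}}2=\frac12.$$

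The Bayes risk is therefore at least $\theta^2/2$. ∎

### 6.1. Proof of Lemma 6.1

Fix an edge $e=\{i,j\}$ and write $\xi_e=\xi_i\xi_j$. Given $\xi_e$, its observation has density $\varphi(x)(1+\xi_eT(x))$. Here $T(x)=\tanh(\sqrt{\nu_e}\,x)$, and $\varphi$ is the equal mixture of the $N(\pm\sqrt{\nu_e},1)$ densities. Put

$$\eta_e=\int T^2\varphi\le1\wedge\nu_e(1+\nu_e)\le2\nu_e. \tag{19}$$

Condition on the observations at all other edges. Let $\bar\xi$ be the conditional mean of $\xi_e$, and let $\varrho$ be its conditional covariance with $\xi_o\xi_{o'}$. If $|\bar\xi|=1$, the edge carries no information. Otherwise, observing it changes the posterior mean of $\xi_o\xi_{o'}$ by $\varrho T/(1+\bar\xi T)$. Since $\varphi$ is even and $T$ is odd, this increment has second moment

$$\varrho^2\int\frac{T^2\varphi}{1+\bar\xi T}=\varrho^2\int\frac{T^2\varphi}{1-\bar\xi^2T^2}\le\eta_e\,\frac{\varrho^2}{1-\bar\xi^2}.$$

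The right side is the second moment of the increment when $\xi_e$ is instead revealed exactly with probability $\eta_e$, and erased otherwise. Making this replacement one edge at a time can thus only increase the quantity to be bounded.

After all replacements, the posterior mean vanishes unless revealed edges connect $o$ to $o'$. Indeed, in the absence of such a connection, flipping all signs in the component of $o$ preserves the data and negates $\xi_o\xi_{o'}$. A union bound over paths finishes the proof. ∎

### 6.2. Proof of Proposition 4.1

Let $s=1/(2\Gamma^2)$. Let $\xi\in\{\pm1\}^p$ and $\xi_0\in\{\pm1\}$ be independent and uniform. Put

$$\beta^*=\xi/\sqrt p,\qquad X=s\mathbf 1\beta^{*T},\qquad X'=\xi_0X.$$

The assumptions hold, $\theta=\xi_0s$, and $y$ is independent of $(\xi,\xi_0,Z,Z')$. Set $\tilde\beta$ and $\tilde x$ to zero whenever their respective norms exceed $\Gamma$. The modified estimator is bounded, and it agrees with the original one with probability tending to one. Its risk thus exceeds the original risk by at most $o(1)$.

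We use the tensorization of maximal correlation [19], in Fourier form. Given $Z$, the $\xi_j$ are independent. Their posterior means $\bar\xi_j$ are independent and centered, with a common variance $\eta$. By (19) with $\nu_e=s^2n/p$, we have $\eta\le s^2$.

For $A\subseteq\{1,\dots,p\}$, put

$$g_A=\mathbb E\Big[\tilde\beta\prod_{j\in A}\xi_j\Big]=\mathbb E\Big[\tilde\beta\prod_{j\in A}\bar\xi_j\Big].$$

The variables $\eta^{-|A|/2}\prod_{j\in A}\bar\xi_j$ are orthonormal, so Bessel's inequality gives $\sum_{A\ne\emptyset}\|g_A\|^2\le s^2\Gamma^2$. The same bound holds for $g_A'=\mathbb E[\tilde x\prod_{j\in A}(\xi_0\xi_j)]$. The training and test data are independent given the signs. Hence

$$\mathbb E\big[\xi_0\langle\tilde x,\tilde\beta\rangle\big]=\sum_{|A|\text{ odd}}\langle g_A',g_A\rangle\le s^2\Gamma^2=s/2.$$

Since $\mathbb E[\xi_0\theta]=s$, the Bayes mean squared error of the modified estimator is at least $s^2/4$. ∎

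## 7. Conclusion

Subspace inclusion suffices for predicting the average test response, even when the latent factors cannot be recovered. The cost of weak factors is an exponent $1/(2r+1)$ that depends on their number. Attaining it requires leaving the class of bounded two-stage estimators, which contains PCR.

Several questions remain open. Our bounds differ by logarithmic factors when entries are missing or the rank is unrestricted, and we have not tracked the dependence on $\rho$. At fixed rank, we do not determine the optimal rate for parameter estimation. It would also be useful to know how the exponent changes when the noise variances must be estimated.

## Appendix A: Concentration Inequalities

The constants in this appendix are absolute.

**Lemma A.1** ([18, Theorem 4.6.1], in the non-isotropic form of [2, Lemma 6.5]). *Let $A\in\mathbb R^{k\times d}$ have independent centered rows with $\psi_2$-norm at most one. With probability at least $1-2e^{-t}$,*

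$$\|A^TA-\mathbb E[A^TA]\|\le C\big(\sqrt{k(d+t)}+d+t\big).$$

**Lemma A.2** (Efron–Stein [6, Theorem 3.1]). *Let $F$ be a square-integrable function of independent variables. For each $e$, let $F^e$ be a square-integrable function of all but the $e$-th variable. Then $\operatorname{Var}F\le\sum_e\mathbb E(F-F^e)^2$.*

**Lemma A.3** (Bernstein [18, Theorem 2.8.2]). *Let $Y_j$ be independent and centered, with sub-exponential norm at most one. For a deterministic vector $g$, with probability at least $1-2e^{-t}$,*

$$\Big|\sum_jg_jY_j\Big|\le C\big(\|g\|\sqrt t+\|g\|_\infty t\big).$$

**Lemma A.4** (Hanson–Wright [18, Theorem 6.2.1], integrated). *Let $w$ have independent centered coordinates with $\psi_2$-norm at most one. For a deterministic square matrix $A$, we have $\operatorname{Var}(w^TAw)\le C\|A\|_F^2$ and $\mathbb E\|Aw\|^4\le C\|A\|_F^4$.*
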